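\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\PW}{\textsc{PcWNC}$(\infty)$}

\title{How Many New Candidates Does It Take?\\ Doubly Exponential Bounds and PP-Hardness\\ for the Dowdall Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a given candidate can win an election that arbitrarily many new candidates may still join. For Borda and $K$-approval this is easy to decide, and polynomially many new candidates suffice. For the Dowdall rule $\langle 1,\frac12,\frac13,\ldots\rangle$, we construct profiles with $n$ voters and polynomially many initial candidates in which a candidate can win, but only with $2^{2^{\Omega(n^{1/4})}}$ new ones. We also give a doubly exponential upper bound, and show that the decision problem is {\sf PP}-hard and in {\sf NEXP}. For a specially constructed pure scoring rule, the problem is undecidable.
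\end{abstract}

\section{Introduction}

A committee that has ranked the applicants for a position may receive further applications before it decides, and it rarely knows how many. The earlier rankings stay valid, but each member may insert the newcomers anywhere. Before turning down an early applicant, the committee would like to be sure that no such insertions can make this applicant win.

Chevaleyre, Lang, Maudet, Monnot and Xia \cite{CLMMX} formalized this special case of the possible winner problem \cite{KL}. Mostly they take the number of new candidates as given, but in their Section~7.3 they leave it unbounded, and obtain simple answers. Under a class of scoring rules that contains Borda, the possible winners are the Pareto-undominated candidates. Under $K$-approval, they are the candidates with at least one approval. For both Borda and $K$-approval, polynomially many newcomers achieve whatever can be achieved. This leads to our question: \emph{for other scoring rules, how many new candidates can it take to make someone win, and how hard is it to tell whether any number will do?}

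We show that these positive results already fail for a rule in actual use. The Dowdall rule, which gives $1/j$ points for position $j$, is used in the parliamentary elections of Nauru \cite{FG}. Under this rule, the number of newcomers required can be doubly exponential in a power of the size of the profile. Recognizing possible winners is {\sf PP}-hard, so it lies outside the polynomial hierarchy unless the hierarchy collapses. By comparison, the earlier lower bounds for new candidates \cite{CLMMX,BRR,XLM} and for arbitrary partial votes \cite{BD,BR} concern problems in {\sf NP}.

Section~\ref{background} gives the definitions. Section~\ref{dowdall} characterizes the possible Dowdall cowinners and proves the upper bounds. Section~\ref{simulation} contains the main construction, a profile that forces the positions of one candidate to carry out a computation on huge integers. Both lower bounds are deduced in Section~\ref{lower}. Section~\ref{undec} shows that no computable upper bound holds for pure scoring rules in general. We discuss related work in Section~\ref{related} and open questions in Section~\ref{conclusion}.

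\section{Background and notation}\label{background}

A profile $P_X$ consists of $n$ votes, each a linear order on the set $X$ of initial candidates. An \emph{extension} of $P_X$ is a profile on $X\cup Y$, for a finite set $Y$ of new candidates, whose restriction to $X$ is $P_X$. We assume $n\ge2$ and $|X|\ge2$, the other cases being trivial for the Dowdall rule.

A scoring rule specifies a vector $s_1\ge\dots\ge s_m$ for each total number $m$ of candidates. A candidate gets $s_j$ points from every vote that ranks it in position $j$, and those with the most points are the \emph{cowinners}. The rule is \emph{pure} if each vector arises from the previous one by inserting one entry. The \emph{Dowdall} rule has $s_j=1/j$.

\begin{defin}[\cite{CLMMX}, Section 7.3]
A candidate $x^*\in X$ is a \emph{possible cowinner} if it is a cowinner in some extension of $P_X$, with any number of new candidates. Given $P_X$ and $x^*$, the problem \PW\ asks whether this is the case.
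\end{defin}

We write $[H]=\{1,\dots,H\}$. The class {\sf PP} is probabilistic polynomial time with unbounded error, and {\sf NEXP} is nondeterministic time $2^{\mathrm{poly}}$. Hardness refers to polynomial-time many-one reductions.

\section{Possible cowinners under the Dowdall rule}\label{dowdall}

Let $p_i$ be the position of $x^*$ in vote $i$ of $P_X$. If $z$ is in position $p_i-a$ with $a\ge1$, we say that $z$ has \emph{gap} $a$ in this vote, and write $a_i(z)=a$. If $z$ is below $x^*$, we write $a_i(z)=\bot$. Put
\[
\phi_\bot(t)=\frac1t,\qquad \phi_a(t)=\frac1t-\frac1{t-a}=-\frac{a}{t(t-a)}.
\]
Given integers $t_i\ge p_i$, the \emph{balance} of $z$ on a set $I$ of votes is $\sum_{i\in I}\phi_{a_i(z)}(t_i)$. Its balance on all votes is denoted by $F_z(t)$.

\begin{defin}
A \emph{solution} is an integer vector $t$ such that $t_i\ge p_i$ for all $i$, $\sum_i1/t_i>1$, and $F_z(t)>0$ for all $z\in X\setminus\{x^*\}$.
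\end{defin}

\begin{lemma}\label{normal}
If $x^*$ is a cowinner in an extension, then its positions in that extension form a solution. Conversely, if $t$ is a solution and $\Pi=\prod_it_i$, then $x^*$ is the unique winner in an extension with at most $2n^2\Pi^2$ new candidates.
\end{lemma}

\begin{proof}
Let $x^*$ be a cowinner with positions $t_i$. The top candidate of the first vote has more than one point, so $\sum_i1/t_i>1$. A candidate $z$ with gap $a$ in vote $i$ gets at least $1/(t_i-a)$ points there. Moreover $z$ must be below $x^*$ in some vote, and it gets a positive score from that vote too. Hence $F_z(t)>0$.

Conversely, let $\Lambda=n\Pi^2$. The numbers $\sum_i1/t_i-1$ and $F_z(t)$ are positive rationals with denominators at most $\Pi^2$, so they are at least $n/\Lambda$. Give vote $i$ its own set of $t_i-p_i+\Lambda$ new candidates. Put $t_i-p_i$ of them on top and the other $\Lambda$ just below $x^*$. Put the new candidates of the other votes at the bottom. Every new candidate scores less than $1+n/\Lambda$. The lead of $x^*$ over an initial candidate $z$ exceeds $F_z(t)-n/\Lambda\ge0$.
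\end{proof}

\begin{example}
In $\langle abx^*cd,\ cdx^*ab\rangle$, the candidate $x^*$ is undominated but cannot win, since $\sum_i1/t_i\le2/3$. In $\langle x^*z,\ zx^*,\ zx^*,\ zx^*\rangle$, inserting candidates only below $x^*$, which is optimal for Borda, never makes it win. Yet $(1,3,3,3)$ is a solution, so $x^*$ can win by being pushed down.
\end{example}

\begin{prop}\label{upper}
Under the Dowdall rule, every possible cowinner can be made the unique winner with at most $(2n|X|)^{3^n+1}$ new candidates, and \PW\ is in {\sf NEXP}.
\end{prop}

\begin{proof}
Take a solution with minimum $\sum_it_i$, and order the votes so that $t_1\le\dots\le t_n$. For $0\le j<n$ let $\Pi_j=t_1\cdots t_j$ and $T=2n|X|\Pi_j^2$. Suppose that $t_{j+1}>T$, and replace all of $t_{j+1},\dots,t_n$ by $T$. This increases $\sum_i1/t_i$ and preserves $t_i\ge p_i$.

Let $c$ be the balance of a candidate $z$ on the first $j$ votes. It has denominator at most $\Pi_j^2$, and $c>-n/T$ because we started from a solution. So either $c\ge\Pi_j^{-2}>1/T$, or $c=0$. In the latter case $z$ is below $x^*$ in some vote $i>j$, which now contributes $1/T$. The negative terms with $i>j$ now have total absolute value at most $n|X|/(T(T-|X|))<1/T$. Thus $F_z$ stays positive, contradicting minimality.

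It follows that $\Pi_{j+1}\le2n|X|\Pi_j^3$, so $\Pi\le(2n|X|)^{(3^n-1)/2}$. Lemma~\ref{normal} gives the first claim. A solution of this size can be guessed and checked in exponential time.
\end{proof}

\section{Profiles that compute}\label{simulation}

A \emph{program} acts on six registers $r=(r_1,\dots,r_6)$, initially equal to $(H,1,1,1,1,1)$. It is a sequence of instructions of the forms
\[
r_i\leftarrow1,\qquad r_i\leftarrow r_j,\qquad r_i\leftarrow r_j+r_{j'},\qquad r_i\leftarrow r_j\,r_{j'}\qquad(i\ne1).
\]
Thus $r_1=H$ throughout. The final values of $r_4,r_5,r_6$ are called $u,v,w$.

\begin{prop}\label{main}
There are absolute positive integer constants $D$ and $\gamma$ with the following property. Consider a program with $L\ge1$ instructions and a multiple $H\ge\gamma L$ of $D$, such that $v$ is a power of $H$. In time polynomial in $H$, one can build a profile with $\Theta(LH^3)$ votes and $O(H^{14})$ candidates such that, under the Dowdall rule:
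\begin{enumerate}
\item $x^*$ is a possible cowinner if and only if $(u\bmod v)\ge w$;
\item every extension in which $x^*$ is a cowinner has at least $H^{2\cdot100^L}$ candidates.
\end{enumerate}
\end{prop}

The votes will be arranged in levels, and the intended positions of $x^*$ on level $\ell$ encode the registers at time $\ell$. A constant number of candidates, the guards, enforce these positions. Each guard draws from level $\ell-1$ a balance that is barely sufficient at the intended positions, and strict concavity excludes all others. A level contributes exactly zero to the guards two or more levels further on, so errors do not accumulate.

The constant $D$ is fixed in Lemma~\ref{supply}. Constants in asymptotic notation may depend on $D$, but not on $\gamma$, $H$, the program or the level, and $o(1)$ refers to $H\to\infty$. We choose $\gamma$ last, so $H/L$ is as large as needed.

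\subsection{The construction}

For $1\le\ell\le L+1$, let $r^\ell$ be the register vector after $\ell-1$ instructions, and let $W_\ell=H^{2\cdot100^\ell}$. An instruction at most squares the largest register $\|r\|$. Therefore
\begin{equation}\label{sizes}
W_{\ell+1}=W_\ell^{100},\qquad H\le\|r^\ell\|\le W_\ell^{1/200}.
\end{equation}
When the level is clear we write $W$ and $r$. Let $G=\{0,\dots,1000\}^6$, and for $g\in G$ let $T_g=W+g\cdot r$.

\paragraph{Votes.} The votes come in the following order. All but the last have an \emph{intended position} $\hat t_i$.
\begin{itemize}
\item The \emph{base} has $H^2$ votes, with $p_i=\hat t_i=H^2$.
\item For $\ell=1,\dots,L$, \emph{level} $\ell$ consists of two \emph{layers}, $M_\ell$ followed by $C_\ell$. For each $g\in G$, the layer $M_\ell$ has a \emph{group} of $DH^2$ votes with $\hat t_i=T_g$. For each $g\in G$ and $a\in[H]$, the layer $C_\ell$ has $DHa$ votes with $\hat t_i=T_g(T_g-a)$.
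\item Level $L+1$ consists of one \emph{test vote}.
\end{itemize}
Outside the base we set $p_i=H^{10}$. There are $n=\Theta(LH^3)=O(H^4)$ votes.

Within one layer, write the intended positions as
\begin{equation}\label{decomp}
\hat t_i=U+\sum_{j=1}^Jb_{ij}V_j.
\end{equation}
For $M_\ell$, take $U=W$, $J=6$, $V_j=r_j$ and $b_{ij}=g_j$. For $C_\ell$, take $U=W(W-H)$ and $J=2|G|$. Here each $g$ provides two of the numbers $V_j$, namely $T_g(T_g-H)-U$ and $T_g$. A vote with indices $(g,a)$ has coefficients $1$ and $H-a$ on these two, and $0$ on the others. Put $e=1$ for $M_\ell$ and $e=2$ for $C_\ell$. In both cases (\ref{sizes}) gives $U=(1+o(1))W^e$ and
\begin{equation}\label{close}
0\le b_{ij}\le H,\qquad 0\le V_j=O(UH^{-100}),\qquad \hat t_i=U\bigl(1+O(H^{-99})\bigr).
\end{equation}

\paragraph{Candidates.} Each layer has its own \emph{guards} $z_\bot,z_0,\dots,z_J$. In vote $i$ of this layer, $z_\bot$ is below $x^*$, and $z_j$ has gap
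\[
a_{ij}=A_j+b_{ij},\qquad\text{where } A_j=H^6+j(H+1)\text{ and } b_{i0}=0.
\]
These gaps are distinct and lie between $H^6$ and $2H^6$. Level $L+1$ has two \emph{testers}. In the test vote, $z^+$ is below $x^*$ and $z^-$ has gap $1$.

Guards and testers are called \emph{rivals}. There are $R=O(L)$ of them, so we may assume $R\le H/2$. Number them from $1$ to $R$, starting with $z^-$. The remaining placements of a rival $z$ of level $\ell$ are as follows.
\begin{itemize}
\item[(a)] If $z$ is a guard, it is above $x^*$ in every vote after its own layer. In each group of a later $M$-layer, it has each gap $a\in[H]$ exactly $DH$ times. In all other later votes, its gap is its number.
\item[(b)] A guard of $C_\ell$ is below $x^*$ throughout $M_\ell$.
\item[(c)] For $\ell'<\ell$, $z$ is below $x^*$ throughout $C_{\ell'}$. In group $g$ of $M_{\ell'}$, it has gap $a\in[H]$ exactly $DH$ times if $\ell'<\ell-1$, and $DH-c_z(g,a)$ times if $\ell'=\ell-1$. The integers $c_z(g,a)$ are chosen in Lemma~\ref{supply}. They are $O(1)$ and satisfy $\sum_ac_z(g,a)=0$.
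\item[(d)] If $\ell\ge2$, $z$ is first in one base vote and below $x^*$ in the others. If $\ell=1$, it is above $x^*$ in $O(H)$ base votes, in positions chosen in Lemma~\ref{supply}. Different rivals use different base votes, of which there are enough.
\end{itemize}

We must check that the gaps in (a) and (c) can be distributed over the $DH^2$ votes of a group with no gap used twice in one vote. Form a bipartite multigraph that joins each rival concerned to each $a\in[H]$ with the prescribed multiplicity. Rivals have degree $DH^2$, and gaps have degree at most $2DHR\le DH^2$. By K\H{o}nig's theorem, a bipartite multigraph of maximum degree $\Delta$ has a proper edge colouring with $\Delta$ colours, which can be found in polynomial time \cite[Chapter 20]{Sch}. We take the colours as the votes.

Finally, each unoccupied position above $x^*$ is filled with a separate dummy, who is below $x^*$ in all other votes. The order below $x^*$ is arbitrary. This gives $O(H^{14})$ candidates. A dummy $z$ has $F_z(t)\ge\sum_i1/t_i-1$, so dummies impose no further condition on solutions.

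\subsection{Setting the balances}

We assign a \emph{target} $\tau_z$ to each rival $z$. For a guard of level $\ell$, let $\beta_z$ be its balance at $\hat t$ on the layers of level $\ell$ up to and including its own, and put
\[
\tau_z=DH^5W_\ell^{-4e}-\beta_z.
\]
For the testers, with $W=W_{L+1}$, put
\[
\theta_+=u-w+\tfrac12,\qquad\theta_-=u-v+\tfrac12,\qquad
\varepsilon_\pm=\frac{Dv}{W}\Bigl(1-\frac{D\theta_\pm}{W}\Bigr),
\]
\[
\tau_{z^+}=-\varepsilon_+,\qquad\tau_{z^-}=\frac{\varepsilon_-^2}{1-\varepsilon_-}.
\]

\begin{lemma}\label{supply}
For a suitable absolute constant $D$, the choices in (c) and (d) can be made in time polynomial in $H$ so that every rival $z$ of level $\ell$ has balance $\tau_z+O(W_\ell^{-8})$ at $\hat t$ on the votes preceding level $\ell$.
\end{lemma}

\begin{proof}
\emph{Step 1: expanding the target.} We claim that
\begin{equation}\label{expand}
\tau_z=\sum_{d=1}^8Q_d(r^\ell)\,W_\ell^{-d}+O(W_\ell^{-8}),
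\end{equation}
where each $Q_d$ is a positive power of $D$ times a rational polynomial of degree at most $45$. These rational polynomials come from a finite list that does not depend on $D$, $H$, $\ell$ or the program.

For a guard, each unit fraction occurring in $\beta_z$ has the form $1/(W-y_1)$ or $1/(W^2-y_1W-y_2)$. Since $H=r_1$, the $y$'s are integer polynomials of degree at most $6$ in $r$ and the index $a$. They depend only on $g$, on the types of the layers involved and on the subscript of the guard. Expand in powers of $1/W$. The coefficient of $W^{-d}$ has degree at most $6(d-1)$, and the remainder after $d=8$ is $O(\|r\|^{48}W^{-9})$.

Now multiply by $DH^2$ for an $M$-layer. For a $C$-layer, multiply by $DHa$ and sum over $a\in[H]$, recalling that $\sum_{a\le H}a^h$ is a rational polynomial of degree $h+1$ in $H$. Degrees rise by at most $3$, and the remainder becomes $O(\|r\|^{51}W^{-9})=O(W^{-8})$. Summing over $g$ and including the term $DH^5W^{-4e}$ gives (\ref{expand}).

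For a tester, $\tau_z$ is a power series in $D/W$ without constant term. Its $d$-th coefficient is a fixed rational polynomial of degree at most $d$ in $u,v,w$, and the remainder is $O(\|r\|^9W^{-9})$. This proves the claim.

\emph{Step 2: rivals of level $\ell\ge2$.} The balance of $z$ on the base is $1-1=0$. The identity
\begin{equation}\label{cancel}
DH\,\phi_a(T_g)+DHa\,\phi_\bot\bigl(T_g(T_g-a)\bigr)=0
\end{equation}
shows that its balance on each level $\ell'<\ell-1$ is also $0$.

Let $W$, $r$ and $T_g$ now refer to level $\ell-1$. We take $c_z(g,a)=0$ for $a>1001$. By (\ref{cancel}), and provided that $\sum_ac_z(g,a)=0$, the balance on this level is
\begin{align}
\sum_{g,a}\frac{c_z(g,a)}{T_g-a}
&=\sum_{j=0}^{1000}\ \sum_{g,a}\frac{c_z(g,a)(a-g\cdot r)^j}{W^{j+1}}+O(\|r\|^{1001}W^{-1002})\notag\\
&=\sum_{h+|\alpha|\le1000}(-1)^{|\alpha|}\frac{(h+|\alpha|)!}{h!\,\alpha!}\,
\frac{\omega_{h,\alpha}\,r^\alpha}{W^{h+|\alpha|+1}}+O(W_\ell^{-8}).\label{moments}
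\end{align}
Here $\alpha$ is a multi-index and $\omega_{h,\alpha}=\sum_{g,a}c_z(g,a)\,a^hg^\alpha$. Consider the linear map that sends $c_z$ to the numbers $\omega_{h,\alpha}$ with $0\le h\le1000$ and $\alpha\in G$. It is a Kronecker product of seven invertible Vandermonde matrices. Over the rationals we may therefore prescribe these numbers freely.

Substitute instruction $\ell-1$ and $W_\ell=W^{100}$ into (\ref{expand}). The sum becomes a sum of terms $\eta_{d,\alpha}r^\alpha W^{-100d}$ with $|\alpha|\le90$. For each of them set $h=100d-1-|\alpha|$, which lies between $9$ and $799$, and prescribe
\[
\omega_{h,\alpha}=(-1)^{|\alpha|}\,\eta_{d,\alpha}\,\frac{h!\,\alpha!}{(100d-1)!}.
\]
Set all other $\omega_{h,\alpha}$ to zero. In particular $\omega_{0,\alpha}=0$ for all $\alpha\in G$, so Vandermonde invertibility gives $\sum_ac_z(g,a)=0$ for every $g$. Hence (\ref{moments}) applies and equals $\tau_z+O(W_\ell^{-8})$.

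There are finitely many possible instructions. So each $c_z(g,a)$ is the value at $D$ of a rational polynomial without constant term, taken from a fixed finite list. Let $D$ be a common denominator of all their coefficients. Then the $c_z(g,a)$ are integers of size $O(1)$. They can be read from a fixed table, without running the program.

\emph{Step 3: guards of level $1$.} Here $|\tau_z|\le1/2$, and $\tau_z$ is computable in time polynomial in $H$. For $j\in[1600]$, let $q_j=O(H)$ be the least power of the $j$-th prime that is at least $H$. Let $q=\prod_jq_j\ge W_1^8$ and $N=\lceil3200\,q(1-\tau_z)\rceil\ge1600\,q$.

For $j\ge2$, choose $0\le n_j<q_j$ with $n_jq/q_j\equiv N\pmod{q_j}$. Then $N-\sum_{j\ge2}n_jq/q_j$ is nonnegative and divisible by $q/q_1$. Write it as $n_1q/q_1$. We obtain
\[
\sum_j\frac{n_j}{3200\,q_j}=\frac{N}{3200\,q}=1-\tau_z+O(W_1^{-8}),
\]
and in particular $\sum_jn_j=O(H)$. For each $j$, put $z$ in position $3200\,q_j<H^2$ in $n_j$ base votes. Since $\sum_i1/\hat t_i=1$ on the base, the balance of $z$ there is as required.
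\end{proof}

Let $\sigma_z$ be the balance of a guard $z$ at $\hat t$ on all votes up to and including its own layer. By Lemma~\ref{supply},
\begin{equation}\label{slack}
\sigma_z=DH^5W^{-4e}+O(W^{-8})=(D+o(1))\,H^5U^{-4}.
\end{equation}

\subsection{The intended positions are forced}

\begin{lemma}\label{rigid}
Every solution $t$ agrees with $\hat t$ on all votes other than the test vote.
\end{lemma}

\begin{proof}
The votes outside the base contribute at most $n/H^{10}=O(H^{-6})$ to $\sum_i1/t_i$. If $t_i>H^2$ for some base vote, the base contributes at most $1-1/(H^2(H^2+1))$, and the total is below $1$. So $t=\hat t$ on the base.

Now consider a layer, and assume that $t=\hat t$ on all earlier votes. We shall add up the inequalities of its guards, with weight $\mu$ for $z_\bot$ and $\lambda_j$ for $z_j$, where
\[
\kappa=\frac{A_0}{U-\sum_{j\ge1}A_jV_j},\qquad
\lambda_0=1,\qquad\lambda_j=\kappa V_j\ \ (j\ge1),\qquad
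\mu=2\kappa+\frac{3A_0^2}{U^2}.
\]
By (\ref{close}), $\kappa=(1+o(1))H^6/U$ and $\lambda_j=O(H^{-94})$ for $j\ge1$. All weights lie in $[0,1]$. By (\ref{decomp}), every vote $i$ of the layer satisfies
\begin{equation}\label{linear}
\sum_{j=0}^J\lambda_ja_{ij}=A_0+\kappa\sum_{j\ge1}A_jV_j+\kappa(\hat t_i-U)=\kappa\,\hat t_i.
\end{equation}

Vote $i$ contributes $f_i(1/t_i)$ to the weighted sum, where
\[
f_i(\xi)=\mu\xi-\sum_{j=0}^J\lambda_j\Bigl(\frac{\xi}{1-a_{ij}\xi}-\xi\Bigr),\qquad0<\xi\le H^{-10}.
\]
On this interval $f_i''(\xi)=-\sum_j2\lambda_ja_{ij}(1-a_{ij}\xi)^{-3}\le-2H^6$. For the first derivative we use $(1-y)^{-2}-1=2y+3y^2+O(y^3)$. The linear terms cancel $2\kappa$ by (\ref{linear}), which leaves
\[
f_i'(1/\hat t_i)=3A_0^2\bigl(U^{-2}-\hat t_i^{-2}\bigr)+O\bigl(H^{-94}H^{12}U^{-2}\bigr)+O\bigl(H^{18}U^{-3}\bigr)=o(U^{-2}).
\]
The last step uses (\ref{close}) and $U\ge H^{200}$.

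Suppose that $t_i\ne\hat t_i$, and let $\delta=|1/t_i-1/\hat t_i|$. Both positions are integers, so $\delta\ge1/(\hat t_i(\hat t_i+1))\ge1/(2U^2)$. By Taylor's theorem,
\[
f_i(1/t_i)-f_i(1/\hat t_i)\le o(U^{-2})\,\delta-H^6\delta^2\le-\tfrac12H^6\delta^2\le-\frac{H^6}{8U^4}.
\]
By (a), all later votes contribute negatively to every guard of the layer, whatever their entries $t_i$. Hence, if any vote of the layer deviates, (\ref{slack}) gives
\[
0<\mu F_{z_\bot}(t)+\sum_{j=0}^J\lambda_jF_{z_j}(t)\le O\Bigl(\frac{H^5}{U^4}\Bigr)-\frac{H^6}{8U^4}<0.
\]
This contradiction completes the induction.
\end{proof}

\subsection{The test vote}

Let $W=W_{L+1}$. Both $W$ and $v<W$ are powers of $H$, and $D$ divides $H$, so $W/(Dv)$ is an integer.

\begin{lemma}\label{test}
Let $t$ agree with $\hat t$ outside the test vote, and let its entry there be $t_n=W/(Dv)+y\ge H^{10}$, with $y$ an integer. Then $F_{z^+}(t)$ and $F_{z^-}(t)$ are both positive if and only if $w\le u-vy\le v-1$.
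\end{lemma}

\begin{proof}
Let $\psi(\xi)=\xi^2/(1-\xi)$. By Lemma~\ref{supply}, the two conditions read
\[
1/t_n>\varepsilon_++O(W^{-8}),\qquad\psi(1/t_n)<\psi(\varepsilon_-)+O(W^{-8}),
\]
with error terms that do not depend on $t_n$. We have $1/(2W)\le\varepsilon_\pm\le1/4$ and $\psi'(\xi)\ge2\xi$ on $(0,1)$. So the second condition is equivalent to one of the form $1/t_n<\varepsilon_-+O(W^{-7})$. By (\ref{sizes}),
\[
\frac1{\varepsilon_\pm+O(W^{-7})}=\frac W{Dv}+\frac{\theta_\pm}v+O\Bigl(\frac{\theta_\pm^2}{vW}\Bigr)+O(W^{-5})
=\frac W{Dv}+\frac{\theta_\pm+o(1)}v.
\]
The conditions thus say that $\theta_-+o(1)<vy<\theta_++o(1)$. As $vy$ is an integer, this means $u-v+1\le vy\le u-w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
The size of the profile and the running time have been checked above. Suppose that $x^*$ is a cowinner in an extension. By Lemmas~\ref{normal} and~\ref{rigid}, its positions in $M_L$ are at least $W_L$, which proves item~2. By Lemma~\ref{test}, $(u\bmod v)\ge w$.

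Conversely, suppose that $(u\bmod v)\ge w$. Complete $\hat t$ with $t_n=W_{L+1}/(Dv)+\lfloor u/v\rfloor\ge W_{L+1}^{0.99}$. Then $t_i\ge p_i$ for all $i$, and $\sum_i1/t_i>1$ because the base alone contributes $1$. The testers have positive balance by Lemma~\ref{test}.

Consider a guard $z$ of level $\ell$, and let $W=W_\ell$. There are $O(H^4)$ votes after level $\ell$. Each has $t_i\ge W^{99}$ and gives $z$ a gap of at most $H$, so together they cost $O(H^5W^{-198})$. If $z$ guards $M_\ell$, the $O(H^3)$ votes of $C_\ell$ cost a further $O(H^4W^{-4})$. In both cases the total cost is $o(\sigma_z)$ by (\ref{slack}), so $F_z(t)>0$. Thus $t$ is a solution, and Lemma~\ref{normal} proves item~1.
\end{proof}

\section{Lower bounds for the Dowdall rule}\label{lower}

\begin{prop}\label{double}
For every $L\ge1$ there is a profile with $n=\Theta(L^4)$ votes and $O(L^{14})$ candidates in which $x^*$ is a possible Dowdall cowinner, but is not a cowinner in any extension with fewer than $2^{2^L}=2^{2^{\Omega(n^{1/4})}}$ new candidates.
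\end{prop}

\begin{proof}
Take $H=D\gamma L$ and the program that repeats $r_5\leftarrow r_1$ exactly $L$ times. Then $v=H$ and $u=w=1$. By Proposition~\ref{main}, $x^*$ is a possible cowinner and needs at least $H^{2\cdot100^L}-O(H^{14})\ge2^{2^L}$ new candidates.
\end{proof}

Large extensions do not by themselves rule out a simple test for their existence. The next result does, under standard assumptions.

\begin{prop}\label{pp}
\PW\ for the Dowdall rule is {\sf PP}-hard. Hence it is not in the polynomial hierarchy, unless the hierarchy collapses.
\end{prop}

\begin{proof}
Deciding whether a 3-CNF formula has at least $N$ satisfying assignments, with $N$ given in binary, is {\sf PP}-complete \cite{Sim}. The reduction to \textsc{Subset Sum} in \cite[Section 34.5.5]{CLRS} preserves the number of solutions: each clause has target $4$ and slack items $1$ and $2$, whose use is determined by the assignment. So the following problem is {\sf PP}-hard. Given positive integers $d_1,\dots,d_\nu$, $b$ and $N$ in binary, do at least $N$ subsets $I\subseteq[\nu]$ satisfy $\sum_{j\in I}d_j=b$?

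Consider the numbers
\[
B=H^{\nu+1},\qquad u=\prod_{j=1}^\nu\bigl(1+B^{d_j}\bigr),\qquad v=B^{b+1},\qquad w=NB^b.
\]
They are computed by a program of polynomial length $L$ that does not depend on $H$. It keeps $B$ in $r_2$ and obtains each power of $B$ in $r_3$ by squaring and multiplying. It multiplies $r_4$ by $1+r_3$ through $r_3\leftarrow r_3r_4$ and $r_4\leftarrow r_4+r_3$, and it obtains $w$ by doubling and adding.

Take $H=D\gamma L$. Since $B>2^\nu$, the number of subsets with sum $b$ is the digit of $B^b$ in the base-$B$ expansion of $u$. This digit is at least $N$ if and only if $(u\bmod v)\ge w$, so Proposition~\ref{main} completes the reduction. The last claim follows from Toda's theorem ${\sf PH}\subseteq{\sf P}^{\sf PP}$ \cite{Toda}.
\end{proof}

By Lemma~\ref{normal}, both propositions also hold for unique winners.

\section{Undecidability for a pure scoring rule}\label{undec}

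The proof of Proposition~\ref{upper} uses the particular form of the Dowdall scores. Purity alone gives no such bound.

\begin{prop}\label{halting}
There is a pure scoring rule with integer scores, whose vector of length $m$ is computable in time polynomial in $m$, for which \PW\ is undecidable.
\end{prop}

\begin{proof}
Let $E\subseteq\{2,3,\dots\}$ be computably enumerable and undecidable. Start with $\langle1,0\rangle$, and run a machine that enumerates $E$, appending a zero to the vector at each step. Suppose that it outputs $n$ when the vector has length $m$ and top entry $V$. Put $\rho=m+n+1$ and $V'=\rho V$. Insert, one at a time, the entry $nV'$, then $n$ copies of $V'$, then zeros until the length is $n\rho$. Then resume the machine. This defines a pure rule. The vector of length $m$ has entries of $O(m\log m)$ bits and is computable in polynomial time.

Every vector satisfies $j\,s_{j+1}<s_1$ for all $j\ge2$ outside $E$ for which $s_{j+1}$ exists. This is clear before the first output. From the insertion of $nV'$ until the next top entry is inserted, a nonzero $s_{j+1}$ is of one of two kinds. If $s_{j+1}=V'$, then $j\le n$, and $j\ne n$ because $j\notin E$. If $s_{j+1}\le V$, then $j<\rho$ and $j\,s_{j+1}<V'$.

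For $n\ge2$, let $P_n$ have $n$ votes over $x^*$ and $n$ disjoint blocks of $n$ candidates. Vote $i$ ranks block $i$ first, then $x^*$, then the rest. In any extension, $x^*$ scores at most $n\,s_{n+1}$ and someone scores at least $s_1$. So $x^*$ is not a possible cowinner if $n\notin E$.

If $n\in E$, use the vector of length $n\rho$ built for $n$, which has at most $\rho$ nonzero entries. Give each vote $\rho-n-1$ new candidates of its own, just below $x^*$. Add $n-1$ more to reach $n\rho$ candidates, and put all new candidates not yet placed at the bottom of each vote. Then $x^*$ scores $nV'=s_1$, while every other candidate receives points from at most one vote. Thus $x^*$ is a possible cowinner in $P_n$ exactly when $n\in E$.
\end{proof}

For this rule no computable function bounds the number of new candidates needed, since such a bound would permit exhaustive search. The table compares our results with the earlier ones.

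\begin{center}\small
\begin{tabular}{l|l|l}
rule & new candidates (worst case) & \PW\\ \hline
Borda \cite{CLMMX} & at most $n|X|$ & in {\sf P}\\
$K$-approval \cite{CLMMX} & at most $nK$ & in {\sf P}\\
Dowdall (Props.~\ref{upper}, \ref{double}, \ref{pp}) & doubly exponential & {\sf PP}-hard, in {\sf NEXP}\\
rule of Prop.~\ref{halting} & no computable bound & undecidable
\end{tabular}
\end{center}

\section{Related work}\label{related}

\subsection{Possible winners}

The closest work is \cite{CLMMX}, which defines the problem. Lemma~\ref{normal} borrows two of its devices: a long block of newcomers just below $x^*$, and separate newcomers for each vote. Its characterization by Pareto dominance assumes, among other things, that $(s_1-s_2)/s_1$ tends to zero, whereas for Dowdall this ratio is $1/2$.

When the number of new candidates is given, {\sf NP}-completeness is known for several scoring rules \cite{CLMMX,BRR} and for Bucklin, maximin and Copeland$_0$ \cite{XLM}. For arbitrary partial votes, the pure scoring rules are classified in \cite{BD,BR}. In all these settings a completed profile is a certificate of polynomial size. By Proposition~\ref{pp}, \PW\ for Dowdall has no efficiently checkable certificates of polynomial size of any kind, unless ${\sf NP}={\sf PP}$.

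\subsection{Cloning}

Elkind, Faliszewski and Slinko \cite{EFS} also allow unboundedly many newcomers, which must be clones of existing candidates. They observe that, for the rules they consider, the number of clones needed usually has a polynomial bound. Dowdall is not among these rules. Our lower bounds do not transfer directly to cloning, since our extensions are not obtained by cloning.

\subsection{Unit fractions and arithmetic programs}

Bounding the denominators one after another, as in Proposition~\ref{upper}, is a classical argument for sums of unit fractions; see Curtiss \cite{Cur}. Linear combinations of shifted unit fractions that separate orders of magnitude, as in Lemma~\ref{supply}, are used by Kova\v{c} and Tao \cite{KT} to construct series with prescribed sums. Allender et al.\ \cite{ABKM} proved that computing a given bit of the output of a straight-line program is {\sf \#P}-hard. The encoding of a count as a digit in Proposition~\ref{pp} follows their idea. Our contribution is the simulation of such a program by an election.

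\section{Conclusion}\label{conclusion}

Leaving the number of new candidates open keeps the possible cowinner problem easy for Borda and makes it easy for $K$-approval. For Dowdall it makes the problem {\sf PP}-hard, and the smallest winning extension can be doubly exponential. These are asymptotic worst-case results with very large constants, and they say nothing about typical elections.

Two gaps remain. For polynomially many initial candidates, the double logarithm of the worst-case number of newcomers lies between $\Omega(n^{1/4})$ and $O(n)$. The exact complexity of the Dowdall problem, between {\sf PP} and {\sf NEXP}, is also open.

\end{document}
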